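# On the Truncation Hypothesis for Vector Fields under Differential Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naniewicz's theory of minimizers for functionals with unilateral growth rests on a truncation hypothesis for the underlying space. We ask whether this hypothesis survives a constraint such as incompressibility. Let $V$ be the closure in $W^{l,q}$, $1<q<\infty$, of the test fields on a bounded Lipschitz domain of $R^m$ that are annihilated by a homogeneous operator with constant coefficients. The hypothesis holds whenever $lq\ge m$. It fails for $lq<m$, provided the constraint does more than confine the values to a subspace and either the operator has order one or $q\le2$. A smooth convex integrand, depending also on $x$, then produces a Lavrentiev gap and a unique minimizer that violates the associated hemivariational inequality. In particular, solenoidal fields in $H^1_0$ satisfy the hypothesis in the plane but not in space.

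**Key words:** Truncation Hypothesis, Hemivariational Inequality, Solenoidal Fields, Lavrentiev Phenomenon

## 1 Introduction

This paper concerns the scope of an approximation property introduced by Naniewicz [13]. Let $V$ be a reflexive Banach space compactly imbedded into $L^p(\Omega;R^N)$, with $V_\infty=V\cap L^\infty(\Omega;R^N)$ dense in $V$. Consider

$$I(v)=\Phi(v)+J(v)-\langle g,v\rangle,\qquad J(v)=\int_\Omega j(v)\,dx. \tag{1.1}$$

Here $g\in V^\star$, $\Phi$ is smooth, and $\Phi'$ is coercive, bounded and pseudo-monotone. The function $j$ is locally Lipschitz, and its Clarke derivative satisfies, for some $1\le\sigma<p$,

$$\textbf{(H1)}\quad j^0(\xi;-\xi)\le c(1+|\xi|),\qquad\quad \textbf{(H2)}\quad j^0(\xi;\eta-\xi)\le c_r(1+|\xi|^\sigma)\ \text{ for }|\eta|\le r.$$

**Problem (P)** Minimize $I$ over $V$.

The corresponding hemivariational inequality is

$$\langle\Phi'(u)-g,v-u\rangle+\int_\Omega j^0(u;v-u)\,dx\ge0\quad\forall v\in V. \tag{1.2}$$

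Its multiplier form reads as follows.

**Problem (Q)** Find $u\in V$ and $\chi\in L^1(\Omega;R^N)$ such that $\chi\in\partial j(u)$, the functions $\chi\cdot u$ and $j(u)$ are integrable, and

$$\langle\Phi'(u)-g,v-u\rangle+\int_\Omega\chi\cdot(v-u)\,dx=0\quad\forall v\in V_\infty. \tag{1.3}$$

Building on Webb [18] and Brezis and Browder [8], Naniewicz proved that $I$ has the same infimum on $V_\infty$ as on $V$, and that some solution of (P) solves (Q). Both results assume the following.

**Truncation Hypothesis (H3)** Every $u\in V$ is the limit in $V$ of fields
$$(1-\varepsilon_k)u+\varepsilon_k\kappa_k\in V_\infty,$$
where $\varepsilon_k$ is measurable, $0\le\varepsilon_k\le1$, and $\sup_k\|\kappa_k\|_\infty<\infty$.

In scalar Sobolev spaces this is a theorem of Hedberg [12], with $\kappa_k=0$. For vector-valued Sobolev spaces see [14] and Lemma 2.2 below. Many spaces of mechanics, however, carry a constraint such as $\operatorname{div}v=0$, which multiplication by $1-\varepsilon_k$ destroys. *Can the bounded term $\varepsilon_k\kappa_k$ restore the constraint?*

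Let $\Omega\subset R^m$, $m\ge2$, be a bounded Lipschitz domain, let $l\ge1$ be an integer and let $1<q<\infty$. Let $\mathcal A=\sum_{|\alpha|=d}A_\alpha\partial^\alpha$, $d\ge1$, have constant real matrix coefficients. We write $\mathcal A(\omega)=\sum A_\alpha\omega^\alpha$ and denote the formal adjoint by $\mathcal A^*$. Put

$$\mathcal V(G)=\{v\in C_c^\infty(G;R^N):\mathcal Av=0\}.$$

From now on $V$ is the closure of $\mathcal V(\Omega)$ in $W_0^{l,q}(\Omega;R^N)$, with the norm $\|v\|=\|D^lv\|_q$. Let $E\subset R^N$ be the span of the values of all fields in $\mathcal V(R^m)$, and assume $E\ne\{0\}$. We call $\mathcal A$ *effective* if $\mathcal A(\omega)e\ne0$ for some $\omega\in R^m$ and $e\in E$. Otherwise $V$ is simply $W_0^{l,q}(\Omega;E)$. Both div and curl are effective.

In Section 2 we prove (H3) for every $\mathcal A$ when $lq\ge m$. The substantial case is $lq=m$, where $V$ contains unbounded fields. In Section 3 we disprove (H3) for $lq<m$ when $\mathcal A$ is effective and at least one of the following holds:

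* **(A1)** $d=1$;
* **(A2)** $q\le2$;
* **(A3)** there is $e\in E$ with $\mathcal A(\omega)e\neq0$ for all $\omega\ne0$.

In that case both conclusions of [13] fail as well, for a smooth convex integrand $j(x,\xi)$ which satisfies (H1) and (H2) uniformly in $x$. Section 4 gives an explicit example for the three-dimensional Stokes energy, with the optimal growth exponent.

Throughout, $q'=q/(q-1)$ and $B_r=B(0,r)$. We fix an even $\rho\in C_c^\infty(-2,2)$ with $0\le\rho\le1$ and $\rho=1$ on $[-1,1]$.

## 2 Preliminaries and the Critical Case

We begin with a supply of elements of $V$.

**Lemma 2.1** There is a homogeneous operator $\mathcal B=\sum_{|\alpha|=n}B_\alpha\partial^\alpha$, $n\geq 1$, such that $\mathcal A\mathcal B=0$ and the ranges of $\mathcal B(\omega)$, $\omega\in R^m$, span $E$. For each $e\in E$ there is $U\in\mathcal V(B_1)$ with $U=e$ on $B_{1/2}$.

*Proof.* For $v\in\mathcal V(R^m)$ we have $\mathcal A(\omega)\int \exp(x\cdot\omega)v(x)\,dx=0$. Hence $\mathcal A(\omega)$ annihilates each of the $E$-valued homogeneous polynomials $\int(x\cdot\omega)^iv(x)\,dx$. A vector orthogonal to all their values is orthogonal to all moments of $v$, and so to all values of $v$. Thus the values of finitely many such polynomials, coming from various $v$, span $E$. Multiply them by powers of $\omega_1$ to make their degrees equal, and take them as the columns of $\mathcal B(\omega)$.

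Now write $e=\sum B_\alpha c_\alpha$ and put $U=\mathcal B\big(\rho(2|x|)\sum c_\alpha x^\alpha/\alpha!\big)$. ∎

The next proof is Hedberg's argument [12], with one majorant for all components.

**Lemma 2.2** Let $lq\le m$ and $u\in W_0^{l,q}(\Omega;R^N)$. There are functions $0\le\theta_k\le1$ such that $\theta_ku\in W_0^{l,q}\cap L^\infty$ and $\|\theta_ku-u\|\to0$.

*Proof.* Extend $u$ by zero. Let $f=|D^lu|$ and $w=I_lf$, where $I_l$ is the Riesz potential. With $\mathcal M$ the maximal operator, $F=\mathcal Mf+|D^lw|$ belongs to $L^q$. For $i<l$ we have $|D^iu|+|D^iw|\le CI_{l-i}f$. Hedberg's inequality [1, Section 3.1] states that $I_{l-i}f\le C(I_lf)^{1-i/l}(\mathcal Mf)^{i/l}$. Therefore

$$|D^iu|+|D^iw|\le Cw^{1-i/l}F^{i/l},\qquad0\le i\le l. \tag{2.1}$$

Put $\theta_k=\rho(w/k)$. Then $|\theta_ku|\le Ck$, and the chain and product rules give

$$|D^i((1-\theta_k)u)|\le Cw^{1-i/l}F^{i/l}\,1_{\{w\ge k\}},\qquad 0\le i\le l.$$

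These rules are justified by mollifying $u$, $w$ and $F$, which preserves (2.1) by Hölder's inequality. Dominated convergence yields $\theta_ku\to u$. Since $\theta_ku$ vanishes outside the Lipschitz domain $\Omega$, it lies in $W_0^{l,q}$. ∎

To restore the constraint we need a decomposition of Bourgain–Brezis type. For $l=1$ such results are due to Bourgain and Brezis [4, 5] and Van Schaftingen [17]. Hodge systems in other critical spaces are treated in [6, 10]. We give a proof in the form needed here. It uses Stolyarov's inequality [16], as do Dai et al. [10].

**Lemma 2.3** Let $lq=m$. Every $Y\in W^{l,q}(R^m;E)$ can be written as $Y=\mathcal B\phi+w$ with

$$\|\phi\|_{W^{l+n,q}}+\|w\|_{W^{l,q}}+\|w\|_\infty\le C\|Y\|_{W^{l,q}}.$$

*Proof.* Note that $q'=m/(m-l)$. We use the following case of [16, Theorem 2.1]. Let $K:R^m\setminus\{0\}\to R^2$ be homogeneous of degree $l-m$ and Lipschitz on the unit sphere. Let $\Psi:R^2\to R$ be locally Lipschitz and positively $q'$-homogeneous, and suppose that $\Psi(K)$ and $\Psi(-K)$ have mean zero on the sphere. Then

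$$\Big|\int\Psi(K*h)\,dx\Big|\le C\|h\|_1^{q'}$$

for all real $h\in C_c^\infty$ with $\int h=0$. By approximation the same is true for Schwartz functions with $\int h=0$.

Let $\vartheta\not\equiv0$ be real, even, homogeneous of degree zero and smooth off the origin. Take for $K$ the pair of kernels of $\vartheta(D)|D|^{-l}$ and $|D|^{-l}$. Take $\Psi(y)=|y_1|^{q'}-|c_\vartheta y_2|^{q'}$, with $c_\vartheta>0$ determined by the mean value condition. We obtain

$$\Big|\,\|\vartheta(D)|D|^{-l}h\|_{q'}-c_\vartheta\||D|^{-l}h\|_{q'}\Big|\le C_\vartheta\|h\|_1. \tag{2.2}$$

Let $f$ be an $E$-valued Schwartz function whose Fourier transform vanishes near $0$. Fix $a=\mathcal B(\omega_0)c$ with $|\omega_0|=1$, and write $\omega=t\omega_0+\omega'$ with $\omega'\perp\omega_0$. For $0<\delta<1$ put

$$\vartheta(\omega)=\rho\Big(\frac{|\omega'|}{\delta|t|}\Big),\qquad r(\omega)=\rho\Big(\frac{|\omega'|}{2\delta|t|}\Big)\big(\mathcal B(\omega_0+\omega'/t)-\mathcal B(\omega_0)\big)c.$$

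Then $\vartheta a=\vartheta t^{-n}\mathcal B(\omega)c-\vartheta r$. The $L^{q'}$ multiplier norm of $r$ is at most $C\delta$. Indeed, the substitution $\omega'\mapsto\delta\omega'$ preserves this norm and turns $r$ into a symbol with Mikhlin constants $O(\delta)$. Consequently

$$\|\vartheta(D)|D|^{-l}(a\cdot f)\|_{q'}\le C_\delta\||D|^{-l-n}\mathcal B^*f\|_{q'}+C\delta\|\vartheta(D)|D|^{-l}f\|_{q'}.$$

Apply (2.2) to $a\cdot f$ and to the components of $f$, and divide by $c_\vartheta$:

$$\||D|^{-l}(a\cdot f)\|_{q'}\le C\delta\||D|^{-l}f\|_{q'}+C_\delta\big(\|f\|_1+\||D|^{-l-n}\mathcal B^*f\|_{q'}\big).$$

By Lemma 2.1 we may let $a$ run through a basis of $E$. For small $\delta$ the first term on the right is then absorbed. For an arbitrary $E$-valued Schwartz function $f$, apply the result to $f-\rho(|D|)f$ and estimate $\rho(|D|)f$ by Young's inequality. This gives

$$\|f\|_{W^{-l,q'}}\le C\big(\|f\|_1+\|\mathcal B^*f\|_{W^{-l-n,q'}}\big).$$

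Using this for $f_1$, we find for all $E$-valued Schwartz functions $f_1,f_2$ that

$$\Big|\int Y\cdot(f_1+f_2)\Big|\le C\|Y\|_{W^{l,q}}\big(\|\mathcal B^*(f_1+f_2)\|_{W^{-l-n,q'}}+\|f_1\|_1+\|f_2\|_{W^{-l,q'}}\big).$$

The Hahn–Banach theorem provides $\phi\in W^{l+n,q}$, $w_1\in L^\infty$ and $w_2\in W^{l,q}$, with the required bounds, such that $Y=\mathcal B\phi+w_1=\mathcal B\phi+w_2$. Hence $w_1=w_2$. ∎

**Theorem 2.4** If $lq\ge m$, then $V$ satisfies (H3), with $|\kappa_k|\le1$.

*Proof.* For $lq>m$ we have $V=V_\infty$, so let $lq=m$.

*Step 1.* We show that for each $Y\in W_0^{l,q}(\Omega;E)$ there is $w\in W_0^{l,q}(\Omega;E)$ with

$$Y-w\in V,\qquad\|w\|+\|w\|_\infty\le C\|Y\|. \tag{2.3}$$

Suppose first that $Y$ is supported in $B_1$ and that $B_2\subset\Omega$. Write $Y=\mathcal B\phi+w_0$ by Lemma 2.3, and let $\psi=\rho(|x|)$. Then $\mathcal B(\psi\phi)\in V$ by mollification, and

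$$w:=Y-\mathcal B(\psi\phi)=\psi w_0+\big(\psi\mathcal B\phi-\mathcal B(\psi\phi)\big).$$

The last bracket is controlled in $W^{l+1,q}\subset L^\infty$. So (2.3) holds, with $w$ supported in $B_2$. Since $lq=m$, the same constant serves for every ball.

In general, take a Whitney covering of $\Omega$ by balls whose doubles lie in $\Omega$ and have bounded overlap. Split $Y=\sum Y_i$ by the associated partition of unity. Hardy's inequality gives $\sum\|Y_i\|^q\le C\|Y\|^q$. If $w_i$ corresponds to $Y_i$, then $w=\sum w_i$ satisfies (2.3) by bounded overlap.

*Step 2.* Let $u\in V$, and take $\theta_k$ from Lemma 2.2. Apply (2.3) to $(1-\theta_k)u$. We get fields $w_k$, tending to zero both in $W_0^{l,q}$ and in $L^\infty$, with $\theta_ku+w_k\in V_\infty$. Put

$$t_k=\|w_k\|_\infty+\frac1k,\qquad\varepsilon_k=1-\frac{\theta_k}{1+t_k},\qquad\kappa_k=\frac{w_k}{1+t_k-\theta_k}.$$

Then $0\le\varepsilon_k\le1$, $|\kappa_k|\le1$, and
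$$(1-\varepsilon_k)u+\varepsilon_k\kappa_k=\frac{\theta_ku+w_k}{1+t_k}\to u\quad\text{in }V.\qquad∎$$

## 3 Variational Defects below the Critical Exponent

In this section $lq<m$, $\mathcal A$ is effective, and one of (A1)–(A3) holds. Fix a unit vector $e\in E$ with $\mathcal A(\cdot)e\not\equiv0$; under (A3) take the direction given there. Fix $U$ from Lemma 2.1 and $0\le\varphi\in C_c^\infty(B_{1/2})$ with $\int\varphi=1$. Put $s=mq/(m-lq)$ and

$$\|h\|_*=\sup\Big\{\int hw:\ w\in C_c^\infty(R^m),\ \|D^lw\|_q\le1\Big\}.$$

By Sobolev's inequality, $\|h\|_*\le C\|h\|_{s'}$.

We shall build $u$ from nested generations of small copies of $U$. A force in the direction $e$ acts on the cores of generation $k$. Its mass tends to zero, while its work on $u$ has a positive limit. Fields $\mathcal A^*\pi$ vanish as functionals on $V$, and we use them to pass this force from one generation to the next. The price is a force almost perpendicular to $u$ and a small element of $V^\star$.

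**Lemma 3.1** There is $b\ge1$ such that for every small $\eta>0$ one can find a test field $\pi$ and a test function $\zeta\ge0$ on $R^m$ with

$$\|\varphi-e\cdot\mathcal A^*\pi\|_*\le\eta,\qquad\zeta>8|\mathcal A^*\pi|\ \text{ on }\operatorname{supp}\pi,\qquad\|\zeta\|_1+\|\zeta\|_{s'}\le\eta^{-b}.$$

*Proof.* Define $\varphi_t$ by $\hat\varphi_t(\omega)=\exp(-t|\mathcal A(\omega)e|^2)\hat\varphi(\omega)$, and let $\pi_t=\int_0^t\mathcal A(\varphi_\tau e)\,d\tau$. Then $\varphi-e\cdot\mathcal A^*\pi_t=\varphi_t$. We claim that for some $c>0$

$$\|\varphi_t\|_*\le Ct^{-c},\qquad t\ge1. \tag{3.1}$$

Under (A1), $\varphi_t$ is the convolution of $\varphi$ with a Gaussian measure on a nontrivial subspace, so $\|\varphi_t\|_1=1$ and $\|\varphi_t\|_\infty\le Ct^{-1/2}$. Under (A3), it is the convolution of $\varphi$ with a dilated Schwartz function, so $\|\varphi_t\|_1\le C$ and $\|\varphi_t\|_\infty\le Ct^{-m/(2d)}$. In both cases $\|\varphi_t\|_{s'}$ decays like a power of $t$.

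Under (A2), the Hausdorff–Young inequality gives, for $0<c<1$,

$$\|\varphi_t\|_*^q\le C\int|\omega|^{-lq}|\hat\varphi_t|^q\le Ct^{-cq}\int|\omega|^{-lq}|\mathcal A(\omega)e|^{-2cq}|\hat\varphi|^q.$$

A sufficiently small negative power of the modulus of a nonzero homogeneous polynomial is integrable on the sphere. Since $lq<m$, the last integral is finite for small $c$. This proves (3.1).

Each Schwartz seminorm of $\pi_t$ grows at most polynomially in $t$. Hence, for some $c'>0$ and all $R\geq1$, the field $\pi=\rho(|x|/R)\pi_t$ satisfies $\|\mathcal A^*(\pi-\pi_t)\|_{s'}\le Ct^{c'}/R$. Take $R=t^{c+c'}$, $t=(C'/\eta)^{1/c}$ with $C'$ large, and
$$\zeta=(1+8\|\mathcal A^*\pi\|_\infty)\,\rho\big(|x|/(2R)\big).$$
The height and the radius of the support of $\zeta$ are bounded by powers of $1/\eta$. ∎

Put

$$\beta=\frac1{2b+3},\qquad\delta_k=k^{\beta-1},\qquad\eta_k=k^{-2\beta},\qquad z_k=e+\delta_kU.$$

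Thus $\delta_k\eta_k^{-b}=\eta_k$ and $\sum\delta_k\eta_k<\infty$, while $\prod_{i\le k}(1+\delta_i)$ grows faster than any power of $k$.

**Lemma 3.2** For all large $k$ there are a number $c_k>0$, test functions $h_k$ and $\zeta_k\ge0$, a test field $\pi_k$ and a smooth field $\nu_k$ such that

$$c_k\varphi e+\zeta_k\nu_k=h_ke+\mathcal A^*\pi_k, \tag{3.2}$$

$$\int h_k=1,\qquad\|h_k\|_*\le C\eta_k,\qquad|c_k(1+\delta_k)-1|\le C\delta_k\eta_k, \tag{3.3}$$

$$|\nu_k|\le1,\qquad\nu_k\cdot z_k\ge\frac1{2k^2},\qquad\int\zeta_k\le Ck,\qquad\int\zeta_k\,\nu_k\cdot z_k\le C\delta_k\eta_k, \tag{3.4}$$

with $C$ independent of $k$.

*Proof.* We drop the index and assume $k\ge2$ and $|z-e|\le1/2$. Take $\pi,\zeta$ from Lemma 3.1 and set

$$f=\mathcal A^*\pi,\qquad\psi=f-\frac{f\cdot z}{e\cdot z}\,e,\qquad\nu=\frac\psi\zeta+\frac e{k^2},\qquad h=\varphi-\frac{f\cdot z}{e\cdot z}+\frac\zeta{k^2},$$

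where $\psi/\zeta=0$ outside $\operatorname{supp}\pi$. Then

$$\varphi e+\zeta\nu=he+\mathcal A^*\pi. \tag{3.5}$$

We have $\psi\cdot z=0$ and $|\psi|\le4|f|\le\zeta/2$. Together with $k^{-2}\le\delta^2$ and $\int\zeta\le\eta/\delta$, this gives (3.4). Also $|h-(\varphi-e\cdot f)|\le C\delta\zeta$, so $\|h\|_*\le C\eta$.

Multiply (3.5) by $z$ and integrate. Since $\mathcal Az=0$, and $z=(1+\delta)e$ on $\operatorname{supp}\varphi$,

$$\int h=1+\delta+\int\zeta\,\nu\cdot z-\delta\int h\,e\cdot U=1+\delta+O(\delta\eta).$$

It remains to multiply $h$, $\zeta$ and $\pi$ by $c_k=1/\int h$. ∎

The next lemma spreads copies of $h$ over a given density. Their size is the critical one, familiar from the homogenization of perforated domains [9]. Given finitely many points $x_i$ and positive numbers $\lambda_i,r_i$, we write

$$[f](x)=\sum_i\lambda_ir_i^{-m}f\Big(\frac{x-x_i}{r_i}\Big).$$

**Lemma 3.3** Let $O\subset\Omega$ be open, $0\le\mu\in C_c^\infty(O)$ and $M=\int\mu>0$. Let $h\in C_c^\infty(R^m)$ with $\int h=1$, and let $\tau,\gamma,R_0>0$. There are $R\ge R_0$ and finitely many $x_i,\lambda_i,r_i$ with the following properties.

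(i) $\sum\lambda_i=M$ and $r_i^{m-lq}=\tau\lambda_i$.

(ii) The balls $B(x_i,Rr_i)$ are disjoint and lie in $O$. Their union $S$ has measure at most $\gamma$.

(iii) There is $G\in L^{q'}$, vanishing outside $S$, such that $\|G\|_{q'}\le\|h\|_*\tau^{-1/q}M^{1/q'}$ and

$$\Big|\int([h]-\mu)v-\int G\cdot D^lv\Big|\le\gamma\|v\|\quad\forall v\in W_0^{l,q}(\Omega).$$

*Proof.* By the Hahn–Banach theorem, $\int hw=\int F\cdot D^lw$ for all test functions $w$, with $\|F\|_{q'}=\|h\|_*$. Let $R\ge R_0$ be such that $\operatorname{supp}h\subset B_R$; it will be fixed below.

In a grid of mesh $t<1$, let $Q_i$ be the cubes with $\lambda_i:=\int_{Q_i}\mu>0$. Let $x_i$ be their centres and define $r_i$ by (i). Since $\lambda_i\le\|\mu\|_\infty t^m$, we have $\max r_i=o(t)$. For small $t$, therefore, $Q_i\subset O$, $B(x_i,Rr_i)\subset\frac12Q_i$, and (ii) holds.

Put $h_i=r_i^{-m}h((x-x_i)/r_i)$ and $F_i=r_i^{l-m}F((x-x_i)/r_i)$. Then $\int h_iw=\int F_i\cdot D^lw$, and (i) gives

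$$\|\lambda_iF_i\|_{q'}=\tau^{-1/q}\lambda_i^{1/q'}\|F\|_{q'}.$$

Thus $G=\sum\lambda_iF_i1_{B(x_i,Rr_i)}$ has the stated norm bound.

Let $\bar v_i$ be the mean of $v$ on $Q_i$. Let $P_i$ be the polynomial of degree less than $l$ whose derivatives of order less than $l$ have the same means on $Q_i$ as those of $v$. Then

$$\int([h]-\mu)v=\sum\lambda_i\int h_i(v-P_i)+\sum\lambda_i\int h_i(P_i-\bar v_i)+\sum\int_{Q_i}\mu(\bar v_i-v).$$

We have $\sup_{Q_i}|P_i-\bar v_i|\le Ct^{1-m}\|v\|_{W^{l,1}(Q_i)}$. By this and Poincaré's inequality, the last two sums are bounded by $Ct\|\mu\|_\infty\|h\|_1\|v\|$.

In the first sum, multiply $v-P_i$ by a standard cutoff supported in $Q_i$ and equal to $1$ on $\frac12Q_i$. The product $w_i$ satisfies $\|D^lw_i\|_q\le C\|D^lv\|_{L^q(Q_i)}$, and $D^lw_i=D^lv$ on $\frac12Q_i$. The first sum equals $\sum\lambda_i\int F_i\cdot D^lw_i$. By Hölder's inequality it differs from $\int G\cdot D^lv$ by at most

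$$C\tau^{-1/q}M^{1/q'}\|F\|_{L^{q'}(R^m\setminus B_R)}\|v\|.$$

Choose first $R$ large and then $t$ small. ∎

We come to the main result. The integrand in (1.1)–(1.3) is now allowed to depend on $x$. If $j\ge0$ is smooth, convex in $\xi$ and $j(x,0)=0$, then $\nabla_\xi j(x,\xi)\cdot(\eta-\xi)\le j(x,\eta)$. Hence (H1) and (H2) hold uniformly in $x\in\overline\Omega$.

**Theorem 3.4** Let $lq<m$, let $\mathcal A$ be effective, and assume one of (A1)–(A3). Then $V$ does not satisfy (H3).

Moreover, there are $u\in V$, $T\in V^\star$, a number $W>0$ and $0\le j\in C^\infty(R^m\times R^N)$, convex in $\xi$ and with $j(x,0)=0$, such that for every strictly convex differentiable $\Phi:V\to R$ and $g=\Phi'(u)+T$ the following hold.

(a) The field $u$ is the only solution of (P), and $I(v)\ge I(u)+W$ for all $v\in V_\infty$.

(b) The functions $\chi=\nabla_\xi j(\cdot,u)$, $\chi\cdot u$ and $j(\cdot,u)$ are integrable, but the left side of (1.3) equals $W$ for every $v\in V_\infty$. Thus $u$ does not solve (Q).

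(c) The inequality (1.2) has no solution.

*Proof.* *Step 1. The construction.* Let Lemma 3.2 hold for $k>k_0$. Put $A_k=(1+\delta_k)A_{k-1}$, with the number $A_{k_0}$ so large that

$$A_{k-1}\ge4k^3\quad\text{for all }k>k_0. \tag{3.6}$$

Fix a smooth convex $H$ on $R$ with $H=0$ on $(-\infty,0]$ and $H'=1$ on $[1,\infty)$. Then $0\le H'\le1$ and $H(t)\ge t-1$.

We construct fields $u_k\in\mathcal V(\Omega)$, open sets $O_k$ on which $u_k=A_ke$, and densities $0\le\mu_k\in C_c^\infty(O_k)$ of mass $M_k>0$. Lemma 2.1 provides these for $k=k_0$.

Given them for $k-1$, apply Lemma 3.3 to $O_{k-1}$, $\mu_{k-1}$ and $h_k$. Take $R_0\ge1$ so that $B_{R_0}$ contains the supports of $h_k,\zeta_k,\pi_k$, and determine $\tau$ from

$$(\delta_kA_{k-1})^q\,\tau M_{k-1}=\delta_k\eta_k. \tag{3.7}$$

The number $\gamma\le2^{-k}$ is specified below. Denote the resulting set and field by $S_k$ and $G_k$, and define

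$$u_k=u_{k-1}+\delta_kA_{k-1}\sum_iU\Big(\frac{x-x_i}{r_i}\Big),\qquad O_k=\bigcup_iB(x_i,r_i/2),$$

$$\mu_k=c_k[\varphi],\qquad\chi_k=[\zeta_k\nu_k],$$

$$j_k(\cdot,\xi)=[\zeta_kH(\nu_k\cdot\xi-k)]+\mu_kH(e\cdot\xi-A_k).$$

The sets are nested: $S_{k+1}\subset O_k\subset S_k$. The number $L_k=\sup([\zeta_k]+\mu_k)$ bounds $|\nabla_\xi j_k|$, $|\chi_k|$ and $\mu_k$. At stage $k+1$ we take $\gamma$ so small that

$$\|G_k\|_{L^{q'}(S_{k+1})}+L_k|S_{k+1}|^{1/q'}\le2^{-k}. \tag{3.8}$$

On the $i$-th ball of $S_k$ we have $u_k=A_{k-1}z_k((x-x_i)/r_i)$. By (3.4) and (3.6), $A_{k-1}\nu_k\cdot z_k-k\ge1$. Also $e\cdot u_k=A_k$ on $\operatorname{supp}\mu_k$, and $H'(0)=0$. Hence

$$\nabla_\xi j_k(\cdot,u_k)=\chi_k. \tag{3.9}$$

Each $j_k$ vanishes for $|\xi|\le k$. The sum $j=\sum_{k>k_0}j_k$ is thus locally finite, and it has the smoothness, sign and convexity asserted.

*Step 2. Convergence.* Put $W_k=A_kM_k$. Then $W_k=c_k(1+\delta_k)W_{k-1}$, so by (3.3) $W_k$ tends to some $W\in(0,\infty)$.

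By (3.7), $\|u_k-u_{k-1}\|^q=\delta_k\eta_k\|U\|^q$. The derivatives $D^l(u_k-u_{k-1})$ vanish outside the disjoint sets $S_k\setminus S_{k+1}$. Therefore $u_k$ converges in $V$ to some $u$, and $u=u_k$ outside $S_{k+1}$.

By (3.2), the fields $\mu_ke+\chi_k-\mu_{k-1}e$ and $([h_k]-\mu_{k-1})e$ define the same functional on $V$. It differs from $v\mapsto\int G_k\cdot D^l(e\cdot v)$ by at most $2^{-k}$ in norm. From Lemma 3.3, (3.3) and (3.7),

$$\|G_k\|_{q'}\le CW_{k-1}(\delta_k\eta_k)^{1/q'}.$$

The parts of $G_k$ on the disjoint sets $S_k\setminus S_{k+1}$ thus form a convergent series in $L^{q'}$. By (3.8), so do the remaining parts. Summing over $k$, we conclude that

$$\mu_ne+\sum_{k_0<k\le n}\chi_k\quad\text{converges in }V^\star. \tag{3.10}$$

*Step 3. The multiplier.* Let $\tilde\chi_k=\nabla_\xi j_k(\cdot,u)$, so that $\chi=\sum\tilde\chi_k$. Outside $S_{k+1}$ we have $\tilde\chi_k=\chi_k$, by (3.9). Since $\{u_k\}$ is bounded in $L^q$, Hölder's inequality and (3.8) give

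$$\|\tilde\chi_k-\chi_k\|_{q'}+\int|\tilde\chi_k\cdot u-\chi_k\cdot u_k|+\int\mu_k|u-u_k|\le C2^{-k}. \tag{3.11}$$

From (3.4) and (3.6),

$$\|\chi_k\|_1\le CkM_{k-1}\le Ck^{-2},\qquad\int\chi_k\cdot u_k\le CW_{k-1}\delta_k\eta_k.$$

Convexity gives $0\le j_k(\cdot,u)\le\tilde\chi_k\cdot u$. Hence the series for $\chi$, $\chi\cdot u$ and $j(\cdot,u)$ converge in $L^1$.

By (3.10) and (3.11) the limit

$$T=\lim_n\Big(\mu_ne+\sum_{k_0<k\le n}\tilde\chi_k\Big)$$

exists in $V^\star$. We have $M_n\to0$, whereas $\int\mu_n\,e\cdot u\to W$ by (3.11). Consequently

$$\langle T,v\rangle=\int\chi\cdot v\quad\forall v\in V_\infty,\qquad\quad\langle T,u\rangle=\int\chi\cdot u+W. \tag{3.12}$$

This proves (b).

*Step 4. Minimality.* Let $v\in V$ with $J(v)<\infty$. Convexity of each $j_k$ yields

$$\langle T,v-u\rangle\le J(v)-J(u)-W+\limsup_n\int\mu_n\,e\cdot v. \tag{3.13}$$

For $v\in V_\infty$ the upper limit is zero. In general it is at most $W$, because

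$$\int\mu_n\,e\cdot v\le\int j_n(\cdot,v)+M_n(A_n+1)$$

and the integrals $\int j_n(\cdot,v)$ are the terms of a convergent series. Therefore

$$I(v)-I(u)\ge\Phi(v)-\Phi(u)-\langle\Phi'(u),v-u\rangle,$$

and $W$ may be added on the right if $v\in V_\infty$. This proves (a).

*Step 5. The remaining assertions.* Suppose that $\tilde u$ solves (1.2). Testing with $v=u$ and using convexity, we get $I(\tilde u)\le I(u)$, so $\tilde u=u$. But then, for $v=2u$, the left side of (1.2) equals $-W$ by (3.12). This proves (c).

Finally, suppose that $v_k=(1-\varepsilon_k)u+\varepsilon_k\kappa_k\to u$ as in (H3). Then $|\chi\cdot v_k|\le|\chi\cdot u|+C|\chi|$. Dominated convergence along a subsequence gives $\langle T,u\rangle=\int\chi\cdot u$, contrary to (3.12). ∎

**Corollary 3.5** Let $\mathcal A$ be effective and assume one of (A1)–(A3), with no restriction on $lq$. The following are equivalent.

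(i) $lq\ge m$.

(ii) $V$ satisfies (H3).

(iii) The Brezis–Browder identity holds in $V$: if $T\in V^\star$ is represented on $V_\infty$ by $\chi\in L^1$, and if $u\in V$ and $\chi\cdot u\in L^1$, then $\langle T,u\rangle=\int\chi\cdot u$.

*Proof.* Theorem 2.4 gives (i)⇒(ii). The dominated convergence argument just used, which is that of [8, 13], gives (ii)⇒(iii). If (i) fails, then (3.12) contradicts (iii). ∎

## 4 Concluding Remarks and Comments

For solenoidal fields in $H_0^1$, Corollary 3.5 says that (H3) holds exactly when $m=2$. The existence theorem of [13] therefore applies to planar Stokes flow with any $j$ satisfying (H1) and (H2). In three dimensions a Lavrentiev gap occurs already for an integrand of power growth.

**Theorem 4.1** Let $m=N=3$, $l=1$, $q=2$ and $\mathcal A=\operatorname{div}$. For every $r>6$ there are a Hölder continuous $b:\overline\Omega\to R^3$ and $g\in V^\star$ such that

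$$I(v)=\int_\Omega\Big(\frac12|\nabla v|^2+|b\times v|^r\Big)dx-\langle g,v\rangle$$

satisfies $\min_VI<\inf_{V_\infty}I$. For $1\le r\le6$ this happens for no bounded $b$.

*Proof.* For $r\le6$ the functional is continuous on $V$. Let $r>6$. It suffices to find $u\in V$ and $b$ with $b\times u=0$ such that no sequence $v_k\in V_\infty$ converges to $u$ with $b\times v_k$ bounded in $L^r$. Indeed, for $g=-\Delta u$,

$$I(v)-I(u)=\tfrac12\|v-u\|^2+\|b\times v\|_r^r.$$

The required property is invariant under translations and dilations, so assume $[-5,5]^3\subset\Omega$. Write $x=(t,y,z)$.

Choose $a\in(0,1)$ with $(1-a)/2>(3-a)/r$. For $\beta>1$ close to $1$ there are then $\alpha,\gamma\in(0,1)$ with

$$2\alpha+a<1<2\alpha+\beta a,\qquad\alpha-\gamma-\beta\Big(1+\frac{2-a}r\Big)>-\frac1{r'}. \tag{4.1}$$

Let $K\subset[0,1]$ be the symmetric self-similar Cantor set of dimension $a$, and let $\lambda$ be its natural probability measure. Intervals of length $w$ have $\lambda$-measure $O(w^a)$, and the $w$-neighbourhood of $K$ has length $O(w^{1-a})$ as $w\to0$. For $t>0$ put

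$$\Psi=yt^{-\alpha}\rho(t)\,\rho(y/t)\,\rho(\operatorname{dist}(z,K)/t),\qquad u=(\partial_y\Psi,-\partial_t\Psi,0),\qquad b=t^{\alpha+\gamma}u,$$

and let all three vanish for $t\le0$.

We have $|u|\le Ct^{-\alpha}$ and $|\nabla u|\le Ct^{-\alpha-1}$, so $b\in C^{0,\gamma}$. The section of $\operatorname{supp}u$ at $t$ has area $O(t^{2-a})$, so $\nabla u\in L^2$ by (4.1). Replacing $\Psi$ by $(1-\rho(kt))\Psi$ gives compactly supported Lipschitz solenoidal fields with the same bounds. They converge to $u$ in $H^1$, so $u\in V$.

For $0<t<1$ let $w=t^\beta$ and $F_t=\psi_w*(\delta_0\otimes\lambda)$, where $\psi_w\ge0$ is a standard mollifier of radius $w$ in the variable $x'=(y,z)$. Then $\int F_t=1$ and $F_t\le Cw^{a-2}$, and one derivative costs a factor $1/w$ in both bounds. Hence

$$\|F_t\|_2\le Cw^{a/2-1},\qquad\|\nabla'F_t\|_{r'}\le Cw^{-1-(2-a)/r}.$$

On $\operatorname{supp}F_t$ we have $u=t^{-\alpha}(1,\alpha y/t,0)$. There the field $\tilde v=(v_2-\alpha yv_1/t,\ v_3)$ satisfies $|\tilde v|\le t^{-\gamma}|b\times v|$.

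Define $\Lambda_t\in V^\star$ by $\Lambda_t(v)=t^\alpha\int F_t\,v_1(t,\cdot)\,dx'$. Thus $\Lambda_t(u)=1$. For $v\in V$ the function $t\mapsto\Lambda_t(v)$ is locally absolutely continuous, and $\operatorname{div}v=0$ gives

$$\frac d{dt}\Lambda_t(v)=t^\alpha\int\nabla'F_t\cdot\tilde v\,dx'+t^\alpha\int\Big(\partial_tF_t+\frac\alpha t\,\partial_y(yF_t)\Big)v_1\,dx'.$$

Since $\partial_t\psi_w=-(\beta/t)\operatorname{div}'(x'\psi_w)$, the bracket is the divergence in $x'$ of a field bounded by $C(w/t)F_t$. Therefore

$$\Big|\frac d{dt}\Lambda_t(v)\Big|\le Ct^{\alpha-\gamma-\beta(1+(2-a)/r)}\|(b\times v)(t,\cdot)\|_r+Ct^{\alpha-1+\beta a/2}\|\nabla v(t,\cdot)\|_2.$$

By (4.1), the two powers of $t$ lie in $L^{r'}(0,1)$ and $L^2(0,1)$, respectively. If $v$ is bounded, then $\Lambda_t(v)\to0$ as $t\to0$. Integrating from $0$, we find $c>0$ such that

$$|\Lambda_t(v)|\le Ct^c\big(\|b\times v\|_r+\|v\|\big)\quad\forall v\in V_\infty.$$

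A sequence $v_k$ as above would give $1=\Lambda_t(u)\le C't^c$ for all $t\in(0,1)$, which is impossible. ∎

The term $\varepsilon_k\kappa_k$, which is not needed in unconstrained Sobolev spaces, cannot be omitted from Theorem 2.4. Consider planar solenoidal fields in $H_0^1$, and let $u=\nabla^\perp\psi$ with $\psi=x_2\log\log(1/|x|)$ near $0\in\Omega$. On a short segment $\Gamma=(0,c)\times\{0\}$ we have $\psi=0$ and $\nabla\psi\neq0$. If $\theta u\in V_\infty$, then near each point of $\Gamma$ its stream function has the form $F(\psi)$ with $F\in H^2\subset C^1$. Thus $\theta u$ is continuous near $\Gamma$ and equals a constant multiple of $u$ on $\Gamma$. Since $u$ is unbounded on $\Gamma$, this multiple is zero. By continuity of the trace, such fields cannot converge to $u$.

Truncations that preserve a differential constraint are well developed; see [7, 15] and the references there. They control the size of the new field and of the set where it differs from $u$, but not its direction on that set. Theorem 3.4 shows that, under its assumptions, the directional control in (H3) cannot be added. Direction also matters in Theorem 4.1: for the isotropic term $|v|^r$ on smooth domains, solenoidal approximation in both norms is available [11].

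Lavrentiev gaps for convex nonautonomous integrands go back to Zhikov [19], and we took the use of Cantor sets from Balci, Diening and Surnachev [2]. The closest examples are those of Balci and Surnachev [3] for differential forms. There the energy depends on $x$ and on the modulus of the constrained field, and no derivative of that field is controlled. Here the field lies in a Sobolev space, and the gap comes from a term of order zero. It is caused by the constraint: in $W_0^{l,q}(\Omega;R^N)$, Lemma 2.2 and the bound $j(x,\theta_ku)\le j(x,u)$ exclude any gap for our integrands.

Two questions are not settled here. The first is whether (H3) fails for effective operators with $lq<m$ when none of (A1)–(A3) holds. The second concerns the integrand. The failure of (H3) is a property of $V$ alone, but the integrands in Theorems 3.4 and 4.1 depend on $x$, whereas those of [13] do not. We do not know whether the conclusions of [13] can fail in these spaces for an integrand independent of $x$.
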